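# One semidefinite relaxation for all simplices: the cost of scale-free bounds in standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the standard simplex in $\mathbb R^n$, the minimum of a quadratic form can be bounded from below to relative accuracy $\varepsilon$ by a linear program of size $n^{O(1/\varepsilon)}$. This program is tied to the units in which the variables are measured. We ask how large one semidefinite relaxation of the completely positive cone must be if it is to have accuracy $\varepsilon$ for all quadratic forms on all simplices $\{x\ge 0: p^\top x=1\}$, $p>0$, at once.

For $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, the answer is $\exp\big(n^{o(1)}\sqrt{n/\varepsilon}\big)$. We construct a scale-invariant relaxation of this size from monomials with fractional exponents, so subexponential size suffices for every fixed accuracy. Conversely, every relaxation with the required accuracy has a semidefinite constraint of order at least $\exp\big(c\sqrt{n/\varepsilon}\big)$, however many other constraints it contains.

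**Key words:** standard quadratic optimization, semidefinite programming, copositivity, diagonal scaling, sums of squares.

## 1 Introduction

The standard quadratic optimization problem (StQP) asks for the minimum of $x^\top Qx$ over $\Delta=\{x\in\mathbb R^n_+: e^\top x=1\}$, where $e$ is the all-ones vector. More generally, for a vector $p>0$ put
$$\Delta_p=\{x\in\mathbb R^n_+:p^\top x=1\},\qquad \ell_{Q,p}=\min_{\Delta_p}x^\top Qx,\qquad \bar\ell_{Q,p}=\max_{\Delta_p}x^\top Qx .$$
We omit $p$ when $p=e$.

Bomze, Locatelli and Tardella [4] compare polynomial-time lower bounds for $\ell_Q$, and they improve the copositive (doubly nonnegative) bound by a linear cut. They also carry these bounds over to other problems. A resource allocation problem lives on a simplex $\Delta_p$, and a polytope in standard form lies in a whole family of such simplices. In both cases one picks $p$ and rescales $\Delta_p$ to $\Delta$.

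For the copositive bound the rescaling is immaterial, since one cone serves all $p$. The cut of [4] and the hierarchies of Pólya and Parrilo, on the other hand, are written in terms of $e$, and must be set up again for each $p$. We ask whether one relaxation can be accurate on all simplices simultaneously, and at what price.

The rest of this section states the answer and discusses earlier work. Section 2 gives a normal form for such relaxations, from which Section 3 derives the lower bound. Section 4 contains the construction, and Section 5 applies it to polytopes.

### 1.1 Notation and main result

We write $E=ee^\top$ and $A\bullet B=\operatorname{trace}(AB)$. The imaginary unit is $\mathrm i$. A *relaxation* is a cone
$$\mathcal R=\{X: F_j(X,y)\succeq O\text{ for all }j,\text{ for some }y\}$$
of symmetric $n\times n$ matrices that contains $xx^\top$ for all $x\ge0$. Here the $F_j$ are finitely many linear maps whose values are symmetric matrices. The *block order* is the largest of their orders, and the *size* is the sum of their orders.

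We call $\mathcal R$ *uniformly $\varepsilon$-accurate* if, for all $Q$ and all $p>0$,
$$\inf\{Q\bullet X: X\in\mathcal R,\ p^\top Xp=1\}\ \ge\ \ell_{Q,p}-\varepsilon(\bar\ell_{Q,p}-\ell_{Q,p}).\tag{1}$$
Thus $\mathcal R$ depends neither on $Q$ nor on $p$. We call $\mathcal R$ *scale-invariant* if it is preserved by all maps $X\mapsto\operatorname{Diag}(p)X\operatorname{Diag}(p)$ with $p>0$. For such a cone, (1) for $p=e$ implies (1) for all $p$.

**Theorem 1.**

(a) *For every $\rho>0$, all $n\ge n_0(\rho)$ and $1/n\le\varepsilon\le1$, there is a scale-invariant, uniformly $\varepsilon$-accurate relaxation of size at most $\exp\big(n^\rho\sqrt{n/\varepsilon}\big)$.*

(b) *There are absolute constants $c,\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, every uniformly $\varepsilon$-accurate relaxation has block order at least $\exp\big(c\sqrt{n/\varepsilon}\big)$.*

For a single simplex, block order one and size $n^{O(1/\varepsilon)}$ suffice [3]. Up to lower-order factors, uniformity therefore replaces the exponent $1/\varepsilon$ by its geometric mean with $n$.

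### 1.2 Relations to earlier work

Dickinson, Dür, Gijben and Hildebrand [6] showed that any given level of Parrilo's hierarchy misses some rescaling of every copositive matrix that is not the sum of a positive semidefinite and a nonnegative matrix. Laurent and Vargas [12] showed that bordering such a matrix with zeros defeats all levels. These results concern one hierarchy.

The closest work is by Bodirsky, Kummer and Thom [2]. They prove that no relaxation is exact for $n\ge5$, and they connect semidefinite representability with sums of squares having fractional exponents. Section 2 is a version of their mechanism that keeps track of the number of terms. Their Proposition 3.6 is a qualitative density statement for such sums of squares, without a bound on size.

Block order was studied for exact representations by Averkov [1]. The lower bounds of [13, 10] concern total size, for problems that have exact linear formulations. They give no information on block order.

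The ideas behind the square root in Theorem 1 are familiar from polynomial approximation of the OR function [16], from certificates on the Boolean cube [11], and from quantum sampling [9]. The new difficulty in part (a) is that the variables range over arbitrarily many orders of magnitude, with no unit available.

## 2 A normal form

A *signomial* is a finite real linear combination of monomials $x^\alpha$ with $\alpha\in\mathbb Q^n$. If a sum of squares of signomials has no negative exponent, then neither has any of the signomials. To see this, let one variable tend to zero.

**Proposition 1.** *Let $\mathcal R$ have block order $r$. Suppose that $\operatorname{Diag}(p)B\operatorname{Diag}(p)\bullet X\ge0$ for all $X\in\mathcal R$ and $p>0$. Then, on $\mathbb R^n_+$, the form $x^\top Bx$ is a sum of squares of signomials with nonnegative exponents and at most $r$ terms each.*

**Proof.** We begin with the usual factorization [7, 17]. Let $\mathcal S$ be the cone of feasible pairs $(X,y)$. Compress each $F_j$ to its range at a relative interior point of $\mathcal S$. This gives a strictly feasible description of $\mathcal S$ within its linear span. By conic duality, a linear form that is nonnegative on $\mathcal S$ equals $\sum_jZ_j\bullet F_j$ there, with $Z_j\succeq O$.

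For $x>0$ choose $y(x)$ semialgebraically with $(xx^\top,y(x))\in\mathcal S$. Let $\mathcal U_j$ be the space of vector-valued functions spanned by the columns of $F_j(xx^\top,y(x))^{1/2}$, so that $\dim\mathcal U_j\le r$. Every matrix $C$ that is nonnegative on $\mathcal R$ then satisfies
$$x^\top Cx=\sum_j\sum_{k=1}^r\|f_{jk}(x)\|^2\quad\text{for some }f_{jk}\in\mathcal U_j.\tag{2}$$

Call a set of positive vectors $t$ *large* if it contains $t$ whenever $t_n$ is small enough, $t_{n-1}$ is small enough depending on $t_n$, and so on. Large sets form a filter that is invariant under the coordinatewise product $t\mapsto t\circ x$, for $x>0$. By induction on $n$, every semialgebraic set is large or has a large complement. Hence every semialgebraic function has a limit along the filter, possibly infinite.

A real semialgebraic function $h$ either vanishes on a large set, or satisfies $h(t)/t^\alpha\to c\neq0$ for some $\alpha\in\mathbb Q^n$. Indeed, $h$ satisfies a nontrivial polynomial equation $\sum_ip_i(t)h^i=0$, and each nonzero $p_i$ is asymptotic to one of its terms. If $h\ne0$ on a large set, two of the summands must have a ratio with a finite nonzero limit, which gives the claim. The same alternative follows for vector-valued $h$, with a vector $c$.

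Filter $\mathcal U_j$ by the leading exponent and take an adapted basis. It consists of functions vanishing on a large set, and of at most $r$ functions $h_{jl}$ whose leading terms $c_{jl}x^{\alpha_{jl}}$ are linearly independent. Apply (2) to $C=\operatorname{Diag}(t)^{-1}B\operatorname{Diag}(t)^{-1}$ at the point $t\circ x$. We obtain coefficients $a_{jkl}(t)$ such that, for each $x>0$ and all $t$ in a large set,
$$x^\top Bx=\sum_{j,k}\Big\|\sum_l a_{jkl}(t)\,\frac{h_{jl}(t\circ x)}{t^{\alpha_{jl}}}\Big\|^2 .$$
The quotients tend to $c_{jl}x^{\alpha_{jl}}$. Sum this identity over finitely many points $x$ on which the leading terms of each block remain independent. This shows that the coefficients are bounded on a large set. At a cluster point of the coefficients we get
$$x^\top Bx=\sum_{j,k}\Big\|\sum_la_{jkl}c_{jl}x^{\alpha_{jl}}\Big\|^2\quad\text{for all }x>0.$$
Each coordinate of each vector on the right is a signomial with at most $r$ terms. Its exponents are nonnegative, so the identity extends to $\mathbb R^n_+$. □

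## 3 The lower bound

On $\{0,1\}^n$, the signomials of Proposition 1 become multilinear polynomials with at most $r$ terms. For a multilinear $h$ and independent Bernoulli variables with means $p_i$, Parseval's identity reads
$$\mathbb E\,h^2=\sum_T\prod_{i\in T}p_i(1-p_i)\,\big(\partial_Th(p)\big)^2 .\tag{3}$$

### 3.1 Coefficients of sparse polynomials

Related inequalities for sparse functions occur in population recovery [14, 5].

**Lemma 1.** *There are a constant $c_1$ and a probability measure $\omega$ on $I=[\frac1{32},\frac1{16}]$ such that every multilinear $h=\sum c_Tz^T$ with at most $r$ terms satisfies*
$$\Big(\sum_T|c_T|8^{-|T|}\Big)^2\le r^{2c_1}\int\mathbb E_p h^2\,d\omega(p),$$
*where under $\mathbb E_p$ all means equal $p$.*

**Proof.** Let $T$ maximize $|c_T|8^{-|T|}$, with value $M>0$. The polynomial $\varphi(\zeta)=\partial_Th(\zeta e)/c_T$ has $\varphi(0)=1$, and $|\varphi|\le r$ on the disc $|\zeta|\le1/8$.

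Consider harmonic measure at $0$ in this disc slit along $I$. Write its restriction to $I$ as $\omega/c_1$, with $\omega$ a probability measure. Subharmonicity gives
$$0\le(c_1-1)\log r+\int\log|\varphi|\,d\omega .$$
By Jensen's inequality, $\int\varphi^2d\omega\ge r^{2-2c_1}$. On $I$ we have $p(1-p)\ge1/64$, so (3) gives $\mathbb E_ph^2\ge M^2\varphi(p)^2$. The left side of the asserted inequality is at most $r^2M^2$, and the result follows. □

### 3.2 Stable set instances

We use the following theorem of Schoenebeck [18], which rests on the degree bound for parity equations first proved by Grigoriev [8].

*There is $c_2>0$ such that for every large $m$ divisible by $4$ there are a graph $\mathcal G$ on $m$ nodes with stability number at most $m/6$, an integer $d\ge c_2m$, and a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ modulo $u_a^2=u_a$, with*
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}h^2\ge0\ \ (\deg h\le d),\qquad\tilde{\mathbb E}u_au_b=0\ \text{ on edges},\qquad\tilde{\mathbb E}\sum_au_a=m/4 .$$

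The graph is the conflict graph of $m/4$ random parity equations with three variables each. By the Cauchy–Schwarz inequality, $|\tilde{\mathbb E}|\le1$ on all monomials of degree at most $2d$.

**Proof of Theorem 1(b).** Fix an integer $s\ge4$ with $(2/s)^{c_2}\le1/8$, and put
$$k_0=(256s)^2,\qquad m=4\lfloor1/(4k_0\varepsilon)\rfloor,\qquad k=\lfloor n/m\rfloor\ge k_0 .$$
Then $\varepsilon\le1/m$, and $m$ is large when $\varepsilon_0$ is small. Let $A_{\mathcal G}$ be the adjacency matrix and $A=I_m+A_{\mathcal G}-\frac5mE$. We have
$$\tilde{\mathbb E}\,u^\top Au\le\frac m4-\frac5m\Big(\frac m4\Big)^2=-\frac m{16}.\tag{4}$$

Let $\mathcal R$ be uniformly $\varepsilon$-accurate with block order $r$. We may add the linear constraints $X_{ij}\ge0$. Form $Q$ of order $n$ by repeating each row and column of $I_m+A_{\mathcal G}$ at least $k$ times. Then $\bar\ell_Q=1$, and $\ell_Q\ge6/m$ by the Motzkin–Straus theorem [15]. By (1), Proposition 1 applies to $B=Q-\frac5mE$.

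Keep a class $S_a$ of exactly $k$ variables for each node $a$, and set the other variables to zero. Writing $z(S_a)=\sum_{i\in S_a}z_i$, we obtain
$$\sum_{a,b}A_{ab}\,z(S_a)z(S_b)=\sum_\nu g_\nu(z)^2\quad\text{on }\{0,1\}^{mk},\tag{5}$$
where each $g_\nu$ is multilinear with at most $r$ terms.

For $u\in\mathbb C^m$ with $\|u\|_\infty\le\sqrt k/64$, put $t_i=4u_a/\sqrt k$ and $p_i=t_i^2$ for $i\in S_a$. Define the holomorphic vector
$$\Gamma(u)=\Big(\partial_Tg_\nu(p)\prod_{i\in T}t_i\sqrt{1-t_i^2}\Big)_{\nu,T}.$$
Since $|t_i|\le1/16$, a monomial $z^S$ contributes a vector of norm at most $8^{-|S|}$. The left side of (5) is at most $(mk)^2$, so Lemma 1 gives
$$\|\Gamma(u)\|\le r^{c_1}mk .\tag{6}$$
For real $u$, equations (3) and (5) give
$$\|\Gamma(u)\|^2=F(u):=256\sum_{a,b}A_{ab}u_a^2u_b^2+16\sum_aA_{aa}u_a^2\Big(1-\frac{16u_a^2}k\Big).\tag{7}$$
In particular $\|\Gamma(u)\|\le16m(1+\|u\|_\infty^2)$ for real $u$. Moreover, (4) gives $\tilde{\mathbb E}F\le-12m$.

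Now let $u=u'+\mathrm iu''$ with $\|u\|_\infty\le s$. Consider $\Gamma(u'+\zeta u'')/(\zeta+\mathrm i)^2$ on the upper half-disc of radius $Z=\sqrt k/(128s)\ge2$. Its norm is at most $48s^2m$ on the diameter, and by (6) at most $2^{14}s^2m\,r^{c_1}$ on the arc. The arc has harmonic measure $\frac4\pi\arctan(1/Z)\le2/Z$ at $\zeta=\mathrm i$. Hence
$$\|\Gamma(u)\|\le U:=2^{16}s^2m\,r^{256c_1s/\sqrt k}.$$

By Cauchy's estimate, the Taylor coefficient of $u^\beta$ in $\Gamma$ has norm at most $Us^{-|\beta|}$. Let $\Gamma_d$ be the Taylor polynomial of degree $d$. By (7), the real polynomial $\|\Gamma_d\|^2-F$ has only terms of degree between $d+1$ and $2d$. The sum of the moduli of its coefficients is at most
$$U^2\sum_{|\beta|+|\beta'|>d}s^{-|\beta|-|\beta'|}\le U^2(2/s)^d\,4^m\le U^22^{-m}.$$
Therefore $0\le\tilde{\mathbb E}\|\Gamma_d\|^2\le-12m+U^22^{-m}$. For large $m$ this forces $\log r\ge c'm\sqrt k\ge c\sqrt{n/\varepsilon}$. □

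## 4 Signomial bounds

We now prove Theorem 1(a). The relaxation is a moment matrix indexed by fractional monomials. We first show that it can imitate bounded functions of the ratios $x_l/x_i$. With these we select a unit of the order of $e^\top x$, and then run Pólya's argument in that unit.

### 4.1 The relaxation

Fix $0<\rho<1/20$ and let $n$ be large. Constants $C$ may depend on $\rho$. Put
$$W=\sqrt{n/\varepsilon}\le n,\qquad J=\lceil C_0\log_2n\rceil,\qquad\theta=2^{-J},\qquad\eta=\exp(-n^3),$$
where $C_0$ is a large absolute constant, fixed at the end. Let $\Omega$, $1/\delta$ and $T$ be the least powers of two not below $n^\rho$, $n^\rho W$ and $n^5$, respectively. Put $R=\Omega^2/\delta$. Let $D$ be the least power of two not below $\exp(4R)$, and put $N=D^2$.

Let $\mathcal A_0$ consist of all $\alpha\in\Delta$ with $N\alpha=\sum_{s=1}^\Omega m_s\zeta^s$. Here the $m_s$ are integers of modulus at most $N^2$, and each $\zeta^s\in\mathbb Z^n$ has at most $R$ nonzero entries, of modulus at most $n^{10}$.

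Each $\alpha\in\mathcal A_0$ is an average of $N$ standard basis vectors. Place these at the leaves of a complete binary tree, and label every node by the average of the leaves below it. Let $\mathcal A$ be the set of all labels, over all $\alpha\in\mathcal A_0$. Counting gives
$$\log|\mathcal A|=O(\Omega R\log n)\le n^{5\rho}W .$$
With $L$ ranging over linear functionals on signomials, define
$$\mathcal R=\Big\{\big(L(x_ix_j)\big)_{i,j}:\ \big(L(x^{\alpha+\beta})\big)_{\alpha,\beta\in\mathcal A}\succeq O\Big\}.\tag{8}$$
This is a scale-invariant relaxation with one block, of order $|\mathcal A|$.

Write $\sigma=e^\top x$. Fix a feasible $L$ with $L(\sigma^2)=1$, and let $X$ be its matrix. The $2\times2$ minors along the trees show that
$$0\le L(x^{2\alpha})\le\max_iL(x_i^2)\le1\qquad(\alpha\in\mathcal A_0).\tag{9}$$
We may shift $Q$ by a multiple of $E$ and normalize it. Since $\rho$ is arbitrary, it then suffices to prove
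$$Q\bullet X\ge-\varepsilon\quad\text{whenever }0\le x^\top Qx\le1\text{ on }\Delta.\tag{10}$$
Such a $Q$ has $0\le q_{ii}\le1$ and $|q_{ij}|\le2$.

### 4.2 Bounded functions of ratios

Fix a smooth nondecreasing function $a$ on $(0,\infty)$ that equals $\sqrt y$ for $y\le8$, is eventually constant, and satisfies $a(y)\le\min\{\sqrt y,4\}$.

**Lemma 2.** *There is a real-valued sum $\hat a(y)=\sum c_\xi y^{\delta+\mathrm i\xi}$, taken over $\xi\in T^{-1}\mathbb Z$ with $|\xi|\le\Omega^2$, such that $\sum|c_\xi|\le n^2$ and*
$$|\hat a(y)-a(y)|\le\theta+\eta(1+y^{2\delta})\qquad(y>0).$$

**Proof.** Let $\kappa$ have Fourier transform $\exp(-\xi^{2\nu})$, with an integer $\nu>(C_0+4)/\rho$. It decays faster than any exponential, and its moments of orders $1,\dots,2\nu-1$ vanish. Convolve $a(\exp u)$ with $\Omega\kappa(\Omega u)$. The result $h$ differs from $a(\exp u)$ by at most $C\Omega^{-2\nu}\le\theta$.

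The function $H(u)=\exp(-\delta u)h(u)$ satisfies $|H(u)|\le C\exp(-\delta|u|)$. Its Fourier transform has modulus at most $C/\delta$, and at most $(C/\delta)\exp(-\frac12(\xi/\Omega)^{2\nu})$ for $|\xi|\ge\Omega$. By Poisson summation,
$$\sum_{m\in\mathbb Z}H(u+2\pi Tm)=\frac1{2\pi T}\sum_{\xi\in T^{-1}\mathbb Z}\hat H(\xi)\exp(\mathrm i\xi u).$$
The terms with $m\ne0$ total at most $C\exp(\delta|u|-2\pi T\delta)$, and those with $|\xi|>\Omega^2$ total at most $\eta/2$. Drop both groups and multiply by $y^\delta=\exp(\delta u)$. □

For $|j|\le J$, we call $a_j(l|i)=\hat a(2^{-j}x_l/x_i)$ an *atom* with *pivot* $i$. A *factor* is a formal real polynomial in the atoms of one pair $(l,i)$, or a linear combination of $\sqrt{x_i}$ and $\sqrt{x_l}$ with such polynomials as coefficients. It is required to be nonnegative, for all $x>0$, whenever each atom is replaced by any number within $\theta$ of $a(2^{-j}x_l/x_i)$.

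A *test* is a product $\mu\psi^2\omega_1\cdots\omega_q$, homogeneous of degree two in $x$, such that:

- $\psi$ is a real polynomial in atoms, and $\omega_1,\dots,\omega_q$ are factors;
- $\mu$ is a monomial in the $\sqrt{x_l}$, divisible by $\sqrt{x_i}$ for every pivot $i$ that occurs;
- $q=O(J)$, and the total degree in the atoms is $O(WJ^3)$.

Its *weight* is $\|\psi\|^2\prod_s\|\omega_s\|$, where $\|\cdot\|$ is the sum of the moduli of the coefficients.

**Lemma 3.** *There is a linear functional $\Lambda$ with $\Lambda(x^{2\alpha})=L(x^{2\alpha})+O(\eta)$ for $\alpha\in\mathcal A_0$, whose value on every test is at least $-\sqrt\eta$ times its weight.*

**Proof.** *Interpolation.* We use a Hermite-type formula in a strip. Take the nodes $t_s=s/(4D)$, $|s|\le D$, and put
$$\Phi(t)=\prod_s\frac{\sin\frac\pi4(t-t_s)}{\cos\frac\pi4(t+t_s)},\qquad P_t(v)=\sum_s\frac{\Phi(t)\exp((t-t_s)^2)}{\Phi'(t_s)(t-t_s)}\exp(t_sv).$$
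Thus $\Phi$ is a Blaschke product for the strip $|\operatorname{Re}t|<1$. The function $P_t$ is holomorphic in $t$ there, and $P_{t_s}(v)=\exp(t_sv)$. The residue theorem gives
$$\exp(tv)-P_t(v)=\frac1{2\pi\mathrm i}\int_{|\operatorname{Re}z|=1}\frac{\Phi(t)}{\Phi(z)}\,\frac{\exp((z-t)^2+zv)}{z-t}\,dz .$$
Hence $|P_t(v)|\le C\cosh v$ for real $v$ and $|\operatorname{Re}t|\le1/2$.

Each Blaschke factor of this narrower strip, with its zero at a node, has modulus at most $1-c\exp(-\pi R)$ at $\mathrm iR$. By the Schwarz lemma and the choice of $D$, we obtain:

(Z) A holomorphic function of modulus at most $1$ on $|\operatorname{Re}t|\le1/2$ that vanishes at all nodes has modulus at most $\eta$ at $\mathrm iR$.

In particular $|P_{\mathrm iR}(v)-\exp(\mathrm iRv)|\le C\eta\cosh v$. For $e^\top\xi=0$ define, and extend linearly,
$$\Theta(x^{\alpha+\mathrm i\xi})=x^\alpha P_{\mathrm iR}(\xi^\top\log x/R),\qquad\Lambda=L\circ\Theta .$$
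Since the nodes are symmetric, $\Theta$ commutes with complex conjugation.

*Products.* Expand each part of a test into complex monomials, and choose one monomial from each part. Let $\alpha$ be the total real exponent, and let $\xi^1,\dots,\xi^{q+2}$ be the imaginary exponents. Then
$$\sum_s|\xi^s_l|\le R\alpha_l\quad\text{for all }l.\tag{11}$$
Indeed, an atom gives its numerator the real exponent $\delta$ and an imaginary exponent of modulus at most $R\delta$. A pivot receives $1/2$ from $\mu$. As a denominator, it loses $O(\delta WJ^3)=o(1)$ and collects imaginary exponents of total modulus $o(R)$.

Put $v_s=(\xi^s)^\top\log x/R$. For $|\operatorname{Re}t|\le 1/2$, the functions $C\cosh v\pm\operatorname{Re}P_t(v)$ and $C\cosh v\pm\operatorname{Im}P_t(v)$ are nonnegative Laurent polynomials in $\exp(v/(4D))$. They are therefore sums of squares of Laurent polynomials in $\exp(v/(8D))$.

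Multiply $x^\alpha$ by one such function of each $v_s$. By (11) the product has no negative exponent, so it is a sum of squares of signomials with exponents in $\mathcal A_0$. Thus $L$ is nonnegative on it. Averaging over suitable signs and using (9), we get
$$\Big|L\Big(x^\alpha\prod_sP_t(v_s)\Big)\Big|\le C^{q+2}.\tag{12}$$
The same holds for $L\big(x^\alpha P_t(\sum_sv_s)\big)$. These two functions of $t$ agree at all nodes, so (Z) yields
$$\Big|L\Big(x^\alpha\prod_sP_{\mathrm iR}(v_s)\Big)-\Lambda\big(x^{\alpha+\mathrm i\sum_s\xi^s}\big)\Big|\le2C^{q+2}\eta .\tag{13}$$

*Positivity.* Let $\omega$ be a factor of degree $d$ in the atoms. According to its type, put $m=1$ or $m=\sqrt{x_i}+\sqrt{x_l}$. By Lemma 2 and the estimate following (Z),
$$\tilde\omega=\Theta\omega+\eta\,n^{3d+1}\|\omega\|\,m\,\big(1+(x_l/x_i)^{2\delta d}\big)$$
is nonnegative for $x>0$. Up to a power of $x_i$, it is a polynomial in $(x_l/x_i)^{1/(4DTR)}$. Hence it is a sum of squares of polynomials in the square root of that variable.

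The correction terms preserve (11). Consequently $\mu(\Theta\psi)^2\prod_s\tilde\omega_s$ is a sum of squares with exponents in $\mathcal A_0$, and $L$ is nonnegative on it. Expand this product. Apply (12) to the terms containing a correction, and (13) to the others. The result differs from the value of $\Lambda$ on the test by at most $\eta\,n^{O(WJ^3)}\le\sqrt\eta$ times the weight. □

For formal expressions, write $F\le_*G$ if $G-F$ is a sum of products $\psi^2\omega_1\cdots\omega_q$. We use two rules.

1. Sums and products of expressions $\ge_*0$ are $\ge_*0$. In particular, $\pm F\le_*G$ and $\pm F'\le_*G'$ imply $\pm FF'\le_*GG'$.
2. If $M_0\le_*H\le_*M$ and a polynomial $\pi$ is nonnegative on $[M_0,M]$, then $\pi(H)\ge_*0$. This is the Markov–Lukács theorem.

In our uses of rule 2, $M_0\in\{0,1\}$, $M\ge2$, and $M$, $\|H\|$ and $\max\pi$ are $n^{O(1)}$. Moreover, $H-M_0$ is a sum of squares and $M-H$ is a sum of factors. Each use therefore costs at most one factor per summand, and total weight $n^{O(\deg\pi)}$.

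Every derivation below has $O(J)$ factors per summand, degree $O(WJ^3)$, and total weight $\exp(WJ^{O(1)})$. So, after multiplication by a monomial $\mu$ as in a test, $\Lambda$ respects all these inequalities up to an error $\exp(-n)$.

We call $G$ *bounded* if $\pm G\le_*n^{O(1)}$. We write $\approx$ for equality up to $n^{O(1)}2^{-J/2}$. In these two notations the exponents are absolute and do not depend on $C_0$.

### 4.3 Selecting a unit

**Lemma 4.** *For $M\ge1$ and an integer $k\ge1$ there is a polynomial $\chi_{k,M}$ of degree $O(k\sqrt M)$, divisible by $t^k$, such that on $[0,M]$*
$$0\le\chi_{k,M}(t)\le\min\{1,(400t)^k\},\qquad t^k\big(1-\chi_{k,M}(t)\big)\le2^{-k}.$$

**Proof.** Put $d=\lceil4\sqrt M\rceil$, $t=M\sin^2\vartheta$ and $\varphi(t)=\big(\sin d\vartheta/(d\sin\vartheta)\big)^2$. This polynomial satisfies $0\le\varphi\le1$, $\varphi(0)=1$ and $t\varphi\le1/16$. Markov's inequality gives $1-\varphi\le50t$. Let
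$$\chi_{k,M}=\sum_{s\ge k}\binom{3k}s(1-\varphi)^s\varphi^{3k-s}.$$
Then $\chi_{k,M}\le8^k(1-\varphi)^k$ and $1-\chi_{k,M}\le8^k\varphi^{2k}$. The second assertion follows for $t\ge1/2$, and it is trivial for $t\le1/2$. □

Put $\chi=\chi_{J,17n}$. For a pivot $i$ define
$$g_j(l|i)=a_j(l|i)^2,\qquad\tau^i_j=\sum_lg_j(l|i),\qquad v^i_j=\prod_{j<j'\le J}\big(1-\chi(\tau^i_{j'})\big),$$
$$w^i_j=v^i_j\,\frac{\chi(\tau^i_j)}{(\tau^i_j)^2},\qquad\lambda^i_l=\sum_{j=0}^Jw^i_j\,\tau^i_j\,g_j(l|i).$$
These are bounded polynomials in the atoms, of degree $O(\sqrt nJ^2)$, and all are $\ge_*0$. We have $g_j\le_*17$ and $v^i_j\le_*1$. Informally, $w^i_j$ selects the region where $\sigma$ is of the order $2^jx_i$, and $\lambda^i_l$ imitates $x_l/\sigma$.

**Lemma 5.** *For all $l,l'$,*
$$X_{ll'}\approx\sum_i\sum_{j=0}^{J-1}\Lambda\big(x_i\sigma\,w^i_j\,g_j(l|i)\,g_j(l'|i)\big).$$

**Proof.** Since $g_{j+1}(l|i)^J\le_*(\tau^i_{j+1})^J$, Lemma 4 gives
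$$v^i_j\,g_{j+1}(l|i)^J\le_*2^{-J}\qquad(j<J).\tag{14}$$
By telescoping, $\sum_l\lambda^i_l=1-v^i_{-1}$. Since $g_0(i|i)^J\ge_*1/2$, inequality (14) yields
$$0\le_*1-\sum_l\lambda^i_l\le_*2^{1-J}.\tag{15}$$

Distinguishing the cases $x_l\le2^{j+3}x_i$ and $x_l>2^{j+3}x_i$, we obtain the factors
$$\pm\big(\sqrt{x_i}\,a_j(l|i)-2^{-j/2}\sqrt{x_l}\big)\le_*\theta\sqrt{x_i}+\begin{cases}g_{j+1}(l|i)^J\sqrt{x_l}&\text{if }0\le j<J,\\2^{-J/2}\sqrt{x_l}&\text{if }j=J.\end{cases}$$
Let $G$ be bounded, and let $\mu$ have degree $3/2$ and be divisible by the square root of each pivot variable. By (9) and (14),
$$\Lambda\big(\mu Gv^i_j\sqrt{x_i}\,a_j(l|i)\big)\approx2^{-j/2}\Lambda\big(\mu Gv^i_j\sqrt{x_l}\big).\tag{16}$$

This has two consequences. First, if $G$ has only the pivot $i$, then
$$\Lambda\big(x_ix_lGv^i_j\,g_j(l'|i)\big)\approx\Lambda\big(x_ix_{l'}Gv^i_j\,g_j(l|i)\big).\tag{17}$$
Indeed, using (16) once in each direction turns either side into $\Lambda\big(x_i\sqrt{x_lx_{l'}}\,Gv^i_j\,a_j(l|i)a_j(l'|i)\big)$.

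Second, the pivot can be changed. Put $A=a_j(l|i)a_{j'}(l'|i')$ and $A'=a_j(l'|i)a_{j'}(l|i')$. Two uses of (16) give
$$\Lambda\big(x_ix_{i'}Gv^i_jv^{i'}_{j'}A\big)\approx2^{-(j+j')/2}\Lambda\big(\sqrt{x_ix_{i'}x_lx_{l'}}\,Gv^i_jv^{i'}_{j'}\big),$$
and the same value results for $A'$. As $A^2-A'^2=(A+A')(A-A')$, it follows that
$$\Lambda\big(x_ix_{i'}\lambda^i_l\lambda^{i'}_{l'}\big)\approx\Lambda\big(x_ix_{i'}\lambda^i_{l'}\lambda^{i'}_l\big).$$
Summing over $l'$ and using (15), we get
$$\Lambda(x_ix_{i'}\lambda^i_l)\approx\Lambda(x_ix_{i'}\lambda^{i'}_l).\tag{18}$$

Now apply (15), (17) and (18) in turn:
$$X_{ll'}\approx\sum_i\Lambda(x_lx_{l'}\lambda^l_i)\approx\sum_i\Lambda(x_lx_i\lambda^l_{l'})\approx\sum_i\Lambda(x_ix_l\lambda^i_{l'}).$$
In the last sum, (17) replaces $x_l\tau^i_j$ by $\sigma g_j(l|i)$. The terms with $j=J$ are $\approx0$ by (16). □

### 4.4 Pólya's argument with capped coordinates

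Put $k=\lceil J^2/\varepsilon\rceil$ and $F(h)=h^\top Qh+(1+e^\top h)^2/k$, with $Q$ as in (10). As in [3], the polynomial $(1+e^\top h)^kF(h)$ has nonnegative coefficients. To see this, border $Q$ by a zero row and column, and put $h_0=1$ and $H=1+e^\top h$. Then
$$\sum_{l_1,\dots,l_{k+2}}h_{l_1}\cdots h_{l_{k+2}}\sum_{a,b}q_{l_al_b}=(k+2)H^k\Big((k+1)h^\top Qh+H\sum_lq_{ll}h_l\Big).$$
The inner sums on the left are nonnegative by copositivity, and $q_{ll}\le1$.

Cancelling $H^k$ by Lemma 4 costs degree $O(k\sqrt M)$, where $M$ is a certified upper bound for $H$. The obvious choice $M=O(n)$ is too expensive for small $\varepsilon$. We therefore locate the large coordinates by sampling, and cap the others.

**Lemma 6.** *Fix $i$ and $0\le j<J$, and let $g=(g_j(l|i))_l$. Then*
$$\Lambda\big(x_i\sigma\,w^i_jF(g)\big)\ge-n^{O(1)}2^{-J/2}.$$

**Proof.** We suppress the pivot. Let $\bar b=\lfloor\log_2(1/\varepsilon)\rfloor$. For $0\le b\le\bar b$ put
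$$h^b_0=1,\qquad h^b_l=2^{-b}g_{j-b}(l)\quad(1\le l\le n),\qquad H_b=\sum_{l=0}^nh^b_l .$$
Then $1\le_*H_b\le_*M_b:=1+17n2^{-b}$. Let $k_b=2^{b+3}J$ and $\pi_b(t)=\chi_{k_b,M_b}(t)/t^{k_b}$.

A *sample* $s$ consists of sequences $s^b\in\{0,\dots,n\}^{k_b}$ for $0\le b<\bar b$. Counting repetitions, give it the mass
$$\Pi(s)=\prod_{b<\bar b}\Big(\pi_b(H_b)\prod_{l\in s^b}h^b_l\Big)\ge_*0 .$$
The degree of $\Pi(s)$ is $O\big(\sum_bk_b\sqrt{M_b}\big)=O(JW)$. The total mass is $\prod_b\chi_{k_b,M_b}(H_b)$, so
$$0\le_*1-\sum_s\Pi(s)\le_*J2^{-J}.\tag{19}$$

For $l\ge1$, let $b(l)$ be the least $b$ with $l\in s^b$, or $\bar b$ if there is none. Put $\hat h_l=h^{b(l)}_l$ and $\hat H=1+e^\top\hat h$. Then
$$1\le_*\hat H\le_*\hat M:=1+17(8J^2+2n\varepsilon).$$
By the observation preceding the lemma, $\chi_{k,\hat M}(\hat H)F(\hat h)\ge_*0$. The degree is $O(k\sqrt{\hat M})=O(WJ^3)$. Since $1-\chi_{k,\hat M}\le2^{-k}$ on $[1,\hat M]$, we conclude that
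$$F(\hat h)\ge_*-n^{O(1)}2^{-J}.\tag{20}$$

It remains to compare $\hat h$ with $g$. Up to the errors $\theta$, the values $h^b_l$ and $h^{b+1}_l$ coincide unless $2^{b-j}x_l/x_i>4$. In that case $g_{j-b}(l)\ge1$. Hence
$$\pm(h^b_l-h^{b+1}_l)\le_*20\big(\theta+g_{j-b}(l)^J\big).$$
Telescoping over $b<b(l)$ gives
$$\pm\big(F(g)-F(\hat h)\big)\le_*n^{O(1)}\sum_{l\ge1}\ \sum_{b<\bar b:\ l\notin s^b}\big(\theta+g_{j-b}(l)^J\big).\tag{21}$$

Next, by the binomial theorem,
$$g_{j-b}(l)^J\sum_{s:\ l\notin s^b}\Pi(s)\ \le_*\ 2^{bJ}(h^b_l)^J\,\pi_b(H_b)(H_b-h^b_l)^{k_b}\ \le_*\ \frac{2^{bJ}H_b^J}{\binom{k_b+J}J}\ \le_*\ 8^{-J}H_b^J .$$
The definition of $a$ gives the factors $h^b_l\le_*2g_{j+1}(l)+1/n$, and so $H_b\le_*2+2\tau_{j+1}$. Lemma 4 gives $(1-\chi(t))(2+2t)^J\le3^J$. Therefore $v_jH_b^J\le_*3^J$, and
$$v_j\,g_{j-b}(l)^J\sum_{s:\ l\notin s^b}\Pi(s)\le_*(3/8)^J .\tag{22}$$

Multiply (20) and (21) by $w_j\Pi(s)$ and sum over $s$. By (19) and (22), we obtain $w_jF(g)\ge_*-n^{O(1)}2^{-J}$. Now apply $\Lambda(x_i\sigma\,\cdot)$. □

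**Proof of Theorem 1(a).** By Lemma 4, $w^i_j(1+\tau^i_j)^2\le_*C$. Lemmas 5 and 6 thus give
$$Q\bullet X\ge-\frac1k\sum_i\sum_{j=0}^{J-1}\Lambda\big(x_i\sigma\,w^i_j(1+\tau^i_j)^2\big)-n^{O(1)}2^{-J/2}\ge-\frac{CJ}k-n^{O(1)}2^{-J/2}.$$
Choose $C_0$ so that the last error is at most $1/(2n)\le\varepsilon/2$. For large $n$ we also have $CJ/k\le\varepsilon/2$. This proves (10). □

## 5 Quadratic programs over a polytope

Let $P=\{y\ge0:Ay=b\}$ be nonempty, bounded and different from $\{0\}$, and let $f(y)=y^\top Cy+2c^\top y$. By [4, Lemma 6], every $z$ with $A^\top z\ge e$ yields a simplex $S^z=\Delta_p\supseteq P$, where $p=A^\top z/b^\top z$. Each $z$ gives its own StQP relaxation. A uniformly accurate cone covers all of them in one semidefinite program.

**Proposition 2.** *Let $\mathcal R$ be uniformly $\varepsilon$-accurate, and put*
$$\beta=\inf\{C\bullet Y+2c^\top y:\ Y\in\mathcal R,\ Ay=b,\ AY=by^\top\}.$$
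*Then*
$$\min_Pf\ \ge\ \beta\ \ge\ \sup_{A^\top z\ge e}\Big\{\min_{S^z}f-\varepsilon\big(\max_{S^z}f-\min_{S^z}f\big)\Big\}.$$

**Proof.** For the first inequality take $Y=yy^\top$ with $y\in P$. For the second, fix $z$ and the corresponding $p$. Every feasible pair satisfies $Yp=y$ and $p^\top Yp=1$, so its objective value is $Q\bullet Y$ with $Q=C+cp^\top+pc^\top$. The form of $Q$ agrees with $f$ on $S^z$, and (1) applies. □

**Remark 1.** The relaxation (8) is far too large for computation, and serves only to determine the order of growth. We have not determined the factor $n^{o(1)}$ that separates the exponents in the two parts of Theorem 1.
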